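\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{corl}{Corollary}
\newtheorem{thrm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\bm{p}}
\newcommand{\q}{\bm{q}}
\newcommand{\Astar}{A$^*$}
\newcommand{\Pdim}{\mathrm{Pdim}}

\begin{document}
\title{\textsc{A Nearly Linear Bound on the Pseudo-Dimension
of Posted Prices and Search Heuristics}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sample complexity of tuning a sequential process that has one real
parameter per item and compares two items at a time, against thresholds that
depend on its history. For $m$ items sold at anonymous posted prices to $n$
buyers with gross substitutes valuations, we show that revenue and welfare have
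pseudo-dimension $O(m\log^3 m\,\log(mn))$. The published bounds are quadratic
in $m$, except for additive and unit-demand buyers. For \Astar{} search with
learned heuristic values on $m$ vertices and arbitrary nonnegative edge weights,
we obtain $O(m\log^4 m)$, with or without reopening. Up to logarithmic factors,
this closes the gap between $\Omega(m)$ and $O(m^2\log m)$ left open
in~\cite{SO22}, and the bound for prices is optimal in the same sense. Both
results follow from a theorem on partitions of $\R^m$ by difference constraints:
if each of $N$ such partitions has at most $K^d$ cells on every $d$-dimensional
coordinate flat, then their overlay has $(2mNK)^{O(m\log^3 m)}$ cells.
\end{abstract}

\section{Introduction}
The parameters of algorithms and mechanisms are increasingly chosen by
optimizing over past instances. The number of instances that this requires is
controlled by the \textit{pseudo-dimension} of the performance
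measure~\cite{GR17,BDD+21}. In two basic examples there is one parameter per
object. A seller posts a price for each item, and buyers arrive one at a time to
take their favorite bundles from the remaining stock~\cite{MR16,BSV}. A search
algorithm stores a heuristic value for each vertex, and repeatedly expands the
vertex that looks most promising~\cite{HNR68,SO22}. In both examples the
threshold that a parameter has to beat depends on everything that happened
before, and can take exponentially many values. Counting all these thresholds
gives a bound that is quadratic in the number of parameters. We ask whether
learning really needs quadratically many samples. For buyers who regard the
items as substitutes, and for \Astar{} search in general, the answer is no.

The paper proceeds as follows:
\begin{enumerate}
\item We bound the number of regions into which $N$ instances jointly divide the
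parameter space, using only properties of a single instance
(Theorem~\ref{thm:overlay}). The bound does not involve the number of
thresholds, and it is optimal up to logarithmic factors in the exponent
(Proposition~\ref{prop:lower}).
\item We deduce that posted prices for gross substitutes buyers have nearly
linear pseudo-dimension, for any rule that breaks ties between demanded bundles
(Theorem~\ref{thm:prices}).
\item We deduce the same for \Astar{} (Theorem~\ref{thm:astar}). When vertices
can be reopened a run may be exponentially long, and we first show that it is
determined by $m$ short runs that never select a vertex twice.
\end{enumerate}

\subsection{Notation and terminology}
Vectors are set in bold, and $\log$ is the binary logarithm. We write
$[m]:=\{1,\dots,m\}$ and $[m]_0:=[m]\cup\{0\}$, and assume $m\ge2$. Every
$\p\in\R^m$ is given an extra coordinate $p_0:=0$. For $X\subseteq[m]$, the
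\textit{coordinate flat} $\q+\R^X$ consists of the points that agree with $\q$
outside $X$. Partitions are finite, and their nonempty parts are called
\textit{cells}. The \textit{overlay} of several partitions is their coarsest
common refinement. Throughout,
\[
  \varphi:=1+\lfloor\log_{4/3}m\rfloor=O(\log m).
\]

\subsection{Related Work}
Morgenstern and Roughgarden~\cite{MR16} bounded the pseudo-dimension of
anonymous item prices by $\tilde O(m^2)$ for general valuations, and by
$\tilde O(m)$ for additive ones. Balcan, Sandholm and Vitercik~\cite{BSV}
obtained $O(m\log(mn))$ for unit-demand buyers. The two nearly linear bounds use
the fact that such buyers have polynomially many thresholds. This fails for
gross substitutes~\cite{KC82}, the standard class that contains both, and we
know of no published bound for that class other than the general one. Hsu et
al.~\cite{HMR+16} studied buyers who choose independently of one another, and
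proved a nearly linear bound for demand and a nearly quadratic one for welfare.
A different line of work uses samples from independent buyers to construct
particular prices with an approximation guarantee~\cite{FGL15,RS26}. Our bounds
hold for all prices at once, and the buyers may be correlated.

For learned heuristics on $m$ vertices, Sakaue and Oki~\cite{SO22} proved an
upper bound of $O(m^2\log m)$ for \Astar{} and a lower bound of $\Omega(m)$.
They improved the former to $O(m\log m)$ for integer weights of polynomial size,
where the thresholds are again few, and left the general case open.

Our proof combines several known devices. Describing a region by the constraints
that are tight at one point is a form of sample compression, which was applied
to prices in~\cite{HMR+16,MR16}. Using a random sample of constraints to predict
the others goes back to~\cite{CS89,Mei93}. We merge coordinates in rounds as in
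Bor\r{u}vka's spanning tree algorithm, which was combined with sampling
in~\cite{KKT95}, and we choose the merges by the coin flips of~\cite{MR85}. Our
treatment of reopening is related to Martelli's polynomial-time variant of
\Astar{}~\cite{Mar77}.

\section{Background}
\subsection{The pseudo-dimension}
Let $\mathcal F=\{f_{\p}:\p\in\R^m\}$ be a class of real functions on a set of
instances.
\begin{defn}
The \textbf{pseudo-dimension} $\Pdim(\mathcal F)$ is the largest $N$ for which
there are instances $x_1,\dots,x_N$ and numbers $z_1,\dots,z_N$ such that every
subset of $[N]$ has the form $\{s:f_{\p}(x_s)\ge z_s\}$ for some $\p$.
\end{defn}
If the functions take values in $[0,H]$, then
$O\big((H/\varepsilon)^2(\Pdim(\mathcal F)+\log(1/\delta))\big)$ independent
samples suffice, with probability $1-\delta$, to estimate all their expectations
within $\varepsilon$~\cite{LLS01}.

We also need the classical bound of $\sum_{i=0}^m\binom Ni\le(N+1)^m$ on the
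number of regions cut out by $N$ hyperplanes in $\R^m$~\cite{Zas75}. It implies
that affine functions $\ell_1,\dots,\ell_N$ produce at most $(N+1)^m$ sets
$\{s:\ell_s(\p)\ge z_s\}$. Indeed, we can choose a point for each set and lower
the $z_s$ slightly, so that the sets are unchanged and no chosen point lies on a
hyperplane.

\subsection{Elements of Tropical Convexity}
\begin{defn}
A subset of $\R^m$ is \textbf{alcoved} if it is the solution set of finitely
many inequalities of the form $p_j-p_k\ge a$ or $p_j-p_k>a$, with
$j,k\in[m]_0$ and $a\in\R$.
\end{defn}
The name is adapted from~\cite{LP07}. These sets are convex in both ordinary and
$(\max,+)$ arithmetic. The property that we use is standard (see
e.g.~\cite{DMP91}): once all the inequalities are made tight, projecting out a
coordinate amounts to deleting the inequalities that mention it.

\begin{lem}\label{lem:extend}
Let $Q$ be alcoved, let $P'\subseteq Q$ be finite and nonempty, and put
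\[
  \theta(j,k):=\min_{\p\in P'}(p_j-p_k),\qquad j,k\in[m]_0.
\]
Let $X\subseteq[m]$. If $q_j-q_k\ge\theta(j,k)$ for all
$j,k\in[m]_0\setminus X$, then $\q+\R^X$ meets $Q$.
\end{lem}
\begin{proof}
We have $\theta(j,j)=0$ and $\theta(j,l)\ge\theta(j,k)+\theta(k,l)$. Consider
the $(\max,+)$ product
\[
  q'_j:=\max_{l\in[m]_0\setminus X}\big(\theta(j,l)+q_l\big),\qquad j\in[m]_0.
\]
By assumption $q'_j=q_j$ for $j\notin X$, and in particular $q'_0=0$. For any
$j,k$, if $l$ attains the maximum for $k$, then
$q'_j\ge\theta(j,k)+\theta(k,l)+q_l=\theta(j,k)+q'_k$. The value $\theta(j,k)$
is attained at a point of $Q$, so $\q'$ satisfies every inequality that defines
$Q$, including the strict ones.
\end{proof}

\section{Overlays of Alcoved Partitions}
An instance partitions the parameter space according to the behavior of the
process on it. We are interested in partitions of the following kind.
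\begin{defn}
Let $K\ge1$. A partition of $\R^m$ is \textbf{$K$-tame} if its cells are alcoved
and every coordinate flat $\q+\R^X$ meets at most $K^{|X|}$ of them.
\end{defn}

\subsection{Partitions Induced by Selection Procedures}
\begin{defn}
A \textbf{selection procedure} of length $L$ and budget $c$ runs for at most $L$
steps. At each step it specifies a nonempty set $A\subseteq[m]_0$, real offsets
$(a_j)_{j\in A}$ and an order on $A$, and selects the first index that attains
\[
  \min_{j\in A}\,(a_j+p_j).
\]
These data, and the decision to stop, are arbitrary functions of the earlier
selections. No $j\in[m]$ is selected more than $c$ times, while $0$ may be
selected freely. The sequence of selections is the \textbf{run} at $\p$.
\end{defn}

\begin{prop}\label{prop:selection}
The partition of $\R^m$ by the run of a selection procedure is $(L+1)^c$-tame.
\end{prop}
\begin{proof}
A given run occurs exactly when each of its selections beats the other
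candidates of that step, so the cells are alcoved. Take two points of $\q+\R^X$
at which every $j\in X$ is selected at the same steps. If their runs differed,
the two indices selected at the first difference would both lie outside $X$.
This is impossible, since the two points rank such indices in the same way.
There are at most $(L+1)^c$ possible sets of steps for each $j\in X$.
\end{proof}

\subsection{On the number of cells in an overlay}
A $K$-tame partition can have $K^m$ cells, and about as many distinct walls.
Extending the walls of $N$ partitions to hyperplanes therefore gives a bound
with $m^2$ in the exponent. We do better by describing each cell of the overlay
through a single point, which is wrong in only a few coordinates for a typical
partition.

Fix $K$-tame partitions $\Pi_1,\dots,\Pi_N$. Let $P$ contain one point from each
cell of their overlay, and choose $\Lambda$ with $p_j\ge-\Lambda$ for all
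$\p\in P$ and $j\in[m]$. Write $Q_s(\p)$ for the cell of $\Pi_s$ that contains
$\p$. For each cell $Q$ of any $\Pi_s$, let $\theta_Q$ be the matrix of
Lemma~\ref{lem:extend} for $P'=P\cap Q$.

\begin{lem}\label{lem:slide}
Let $\p\in P$ and $I\subseteq[N]$ with $|I|=M\ge1$, and put
$\theta_s:=\theta_{Q_s(\p)}$. There are a point $\q\in\R^m$, sets
$X_s\subseteq[m]$ for $s\in I$, and a spanning tree on $[m]_0$ with the
following properties.
\begin{enumerate}
\item[(a)] For every $s\in I$, the flat $\q+\R^{X_s}$ meets $Q_s(\p)$.
\item[(b)] $\sum_{s\in I}|X_s|\le2\varphi^2m$.
\item[(c)] Each edge of the tree is an ordered pair $(j,k)$ with $j\ne0$ and
carries a label. Either the label is some $s\in I$ and $q_j-q_k=\theta_s(j,k)$,
or the label is $*$, $k=0$ and $q_j=-\Lambda$.
\item[(d)] At most $\min(m,M/2)$ elements of $I$ occur as labels.
\end{enumerate}
\end{lem}
\begin{proof}
Start with $\q=\p$, empty sets $X_s$, and the forest on $[m]_0$ with no edges.
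Call the components of the forest \textit{clusters}, and call a cluster
\textit{free} if it does not contain $0$. We work in rounds, and maintain the
equations in (c) together with
\begin{equation}\label{eq:invariant}
  q_j-q_k\ge\theta_s(j,k)\quad(s\in I,\ j,k\in[m]_0\setminus X_s),
  \qquad q_j\ge-\Lambda\quad(j\in[m]).
\end{equation}
These hold at the start. Put $R:=\lfloor M/(2\varphi)\rfloor$, which may be
zero. A round has three steps.

\textit{Sampling.} For a free cluster $C$ and $s\in I$, define
\begin{align*}
  \delta_s(C)&:=\min\{q_j-q_k-\theta_s(j,k):
      j\in C\setminus X_s,\ k\in[m]_0\setminus(C\cup X_s)\},\\
  \delta_*(C)&:=\min_{j\in C}\,(q_j+\Lambda),
\end{align*}
where $\min\emptyset=\infty$. These nonnegative numbers say how far the
coordinates in $C$ can be lowered together before an inequality fails. Draw
$s_1,\dots,s_R$ independently and uniformly from $I$, and let
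\[
  \delta(C):=\min\{\delta_*(C),\delta_{s_1}(C),\dots,\delta_{s_R}(C)\}<\infty.
\]
Say that $C$ \textit{overruns} $s$ if $\delta_s(C)<\delta(C)$. A further uniform
draw $s$ can be overrun only if its value is strictly the smallest of $R+1$
independent and identically distributed values. This has probability at most
$1/(R+1)$. The free clusters have total size at most $m$, so we can fix draws
for which
\begin{equation}\label{eq:overrun}
  \sum_{C\text{ free}}|C|\cdot\big|\{s\in I:C\text{ overruns }s\}\big|
  \le\frac{mM}{R+1}\le2\varphi m.
\end{equation}

\textit{Choosing the clusters that move.} For each free $C$, choose a pair
$(j,k)$ and a label in $\{s_1,\dots,s_R,*\}$ that attain $\delta(C)$, taking
$k=0$ for the label $*$. The cluster of $k$ is different from $C$, and we call
it the \textit{target} of $C$. Flip a fair coin for every cluster, and let a
free cluster \textit{move} if it has heads and its target has tails. The target
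of a moving cluster does not move. Each free cluster moves with probability
$1/4$, so we can fix coins for which at least a quarter of them do.

\textit{Moving.} For all moving clusters $C$ simultaneously, subtract
$\delta(C)$ from the coordinates of $\q$ in $C$, add the chosen labelled edge to
the forest, and add the elements of $C$ to $X_s$ for every $s$ that $C$
overruns.

Each moving cluster is attached by one edge to a cluster that does not move, so
we still have a forest. The equations of the old edges persist, because
differences within a cluster do not change and the cluster of $0$ does not move.
The equation of a new edge holds because its target does not move. The bounds
$q_j\ge-\Lambda$ persist because $\delta(C)\le\delta_*(C)$. Finally, let $j,k$
lie outside the enlarged set $X_s$. The difference $q_j-q_k$ can decrease only
if $j$ belongs to a moving cluster $C$ and $k\notin C$. It then decreases by at
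most $\delta(C)$. Since $j$ was not added to $X_s$, we have
$\delta(C)\le\delta_s(C)$, and~\eqref{eq:invariant} is preserved.

A round multiplies the number of free clusters by at most $3/4$. As
$m(3/4)^\varphi<1$, the forest becomes a spanning tree within $\varphi$ rounds,
and (c) holds. Property (a) follows from~\eqref{eq:invariant} and
Lemma~\ref{lem:extend}, and (b) follows by summing~\eqref{eq:overrun} over the
rounds. The tree has $m$ edges and we made at most $\varphi R\le M/2$ draws,
which gives (d).
\end{proof}

The point $\q$ can be recovered from the cells of at most half of the
partitions. This allows a recursion.

\begin{thrm}\label{thm:overlay}
The overlay of $N$ partitions of $\R^m$, each of them $K$-tame, has at most
\[
  (2mNK)^{8\varphi^3m}
\]
cells.
\end{thrm}
\begin{proof}
Let $T(M)$ be the maximum, over $I\subseteq[N]$ with $|I|\le M$, of the number
of tuples $(Q_s(\p))_{s\in I}$ with $\p\in P$. Then $T(0)=1$, and the overlay
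has $T(N)$ cells. For nonempty $I$, Lemma~\ref{lem:slide} lets us specify such a
tuple by four successive choices. Put $B:=2\varphi^2m$.
\begin{enumerate}
\item The labelled tree. Each of its $m$ edges has at most
$m^2N+m\le(2mN)^2$ possibilities. Let $J\subseteq I$ be the set of labels other
than $*$.
\item The tuple $(Q_s(\p))_{s\in J}$, with at most
$T(\min(m,\lfloor M/2\rfloor))$ possibilities by (d). It determines the matrices
$\theta_s$ for $s\in J$. Since the tree is spanning and $q_0=0$, the equations
in (c) now determine $\q$.
\item The set $\{(s,j):j\in X_s\}$, with at most $(mN+1)^B$ possibilities by
(b).
\item For each $s\in I$, one of the cells of $\Pi_s$ that meet $\q+\R^{X_s}$.
These include $Q_s(\p)$ by (a), and tameness leaves at most $K^B$ possibilities
in total.
\end{enumerate}
Hence $T(M)\le(2mNK)^{4\varphi^2m}\,T(\min(m,\lfloor M/2\rfloor))$. Starting
from $N$, the argument reaches $0$ after at most
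$2+\lfloor\log m\rfloor\le2\varphi$ applications.
\end{proof}

\begin{corl}\label{cor:pdim}
Suppose that for every instance $x$ there are $r$ partitions, each $K$-tame,
such that $\p\mapsto f_{\p}(x)$ is affine on every cell of their overlay. Then
\[
  \Pdim(\mathcal F)=O\big(m\log^3m\,\log(mrK)\big).
\]
\end{corl}
\begin{proof}
Suppose that $N$ instances realize all $2^N$ subsets. On each cell of the
overlay of their $rN$ partitions, at most $(N+1)^m$ subsets occur. By
Theorem~\ref{thm:overlay}, $N\le a\log(bN)$ with $a=9\varphi^3m$ and $b=2mrK$.
Since $\log y\le y$, we have $\log(bN)\le\log(2ab)+N/(2a)$. Therefore
$N\le2a\log(2ab)$.
\end{proof}

\paragraph{How much of the bound is necessary?}
For functions of the run of a selection procedure, with $c$ and $L$ polynomial
in $m$, we have obtained $O(cm\log^4m)$. The factor $c$ and two of the four
logarithms cannot be removed.

\begin{prop}\label{prop:lower}
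Let $m$ be a power of two. There is a class of pseudo-dimension at least
$\frac c2\,m\log^2m$ in which each $f_{\p}(x)$ is determined by the run of a
selection procedure of budget $c$ and length $cm^2$.
\end{prop}
\begin{proof}
Identify $[m]$ with $\{0,1\}^d$, where $d=\log m$, and write $j\oplus t$ for $j$
with bit $t$ flipped. Consider the vectors $\p\in[0,1)^m$ in which the base-$m$
expansion of each $p_j$ consists of $d$ blocks of $c$ digits, and block $t$ of
$p_j$ equals block $t$ of $p_{j\oplus t}$. There are $dm/2$ blocks that can be
chosen freely, of $cd$ bits each.

A procedure that knows an initial segment of the digits of $p_j$ can read the
next digit. It compares $j$ with the index $0$ at the $m$ relevant thresholds,
in increasing order, until $j$ is selected. This takes at most $m$ steps and one
selection of $j$. (If $j$ is never selected, which happens only for other
vectors $\p$, the procedure stops.)

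Fix $j^*\in\{0,1\}^d$, and let $A_t$ consist of the strings that first differ
from $j^*$ in bit $t$. For $t=1,\dots,d$, read block $t$ of $p_j$ for every
$j\in A_t$. The earlier blocks of $p_j$ are known at that point, since
$j\oplus t'\in A_{t'}$ for all $t'<t$. The sets $A_t$ are disjoint, so the
procedure has budget $c$ and length $cm^2$. It reads block $t$ of $p_j$ when
$j^*=j\oplus t$. Thus for each of the $cmd^2/2$ free bits there is an instance
whose value is that bit.
\end{proof}

\section{Learning Prices and Heuristics}
\subsection{Upper bounds for posted prices}
Let $v:2^{[m]}\to\R$ be a valuation, and write $p(S):=\sum_{j\in S}p_j$. When
the items in $U\subseteq[m]$ are available, the \textit{demand set} is
\[
  D(v,U,\p):=\operatorname*{arg\,max}_{S\subseteq U}\,\big(v(S)-p(S)\big).
\]
\begin{defn}[\cite{KC82}]
A valuation $v$ has the \textbf{gross substitutes} property if, whenever
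$\p\le\p'$ in $\R^m$ and $S\in D(v,[m],\p)$, some member of $D(v,[m],\p')$
contains every $j\in S$ with $p_j=p'_j$.
\end{defn}
Additive, unit-demand, weighted matroid rank and assignment valuations are
examples. Call $T\ne S$ a \textit{neighbor} of $S$ if $|T\setminus S|\le1$ and
$|S\setminus T|\le1$. We use the \textit{single improvement}
property~\cite{GS99,FY03}: for a gross substitutes valuation, $S\subseteq U$
belongs to $D(v,U,\p)$ if and only if
\begin{equation}\label{eq:local}
  \ell_{S,T}(\p):=v(S)-p(S)-v(T)+p(T)\ge0
\end{equation}
for every neighbor $T\subseteq U$ of $S$. The usual statement has $U=[m]$, and
the general one follows by giving the other items prohibitive prices.

\begin{lem}\label{lem:demand}
Let $v$ be a gross substitutes valuation, and suppose that $S$ belongs to both
$D(v,U,\p)$ and $D(v,U,\p')$. The two demand sets are equal if and only if the
same neighbors make~\eqref{eq:local} tight at $\p$ and at $\p'$. In particular,
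the prices that produce a given demand set form an alcoved set.
\end{lem}
\begin{proof}
A neighbor is tight exactly when it is demanded, which proves one direction. For
the other, let $Z$ be the polyhedron defined by the inequalities~\eqref{eq:local}
for the neighbors of $S$. Points with the same tight inequalities lie in the
relative interior of the same face of $Z$. For every $T\subseteq U$, neighbor or
not, $\ell_{S,T}$ is affine and nonnegative on $Z$. It therefore vanishes at
both points or at neither. The last claim follows because, for a neighbor $T$,
the function $\ell_{S,T}$ is a constant plus $p_k-p_j$ for some $j,k\in[m]_0$.
\end{proof}

A \textit{market} has at most $c$ copies of each item, and $n$ buyers with gross
substitutes valuations. The setting of~\cite{MR16} is $c=1$. Buyer $i$ sees the
set $U_i$ of items still in stock, and takes one copy of each item in a bundle
$B_i\in D_i:=D(v_i,U_i,\p)$. She chooses $B_i$ by an arbitrary function of
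$D_i$. This function and the valuation $v_i$ may depend on $B_1,\dots,B_{i-1}$,
so the order of arrival can be adaptive. Breaking ties in favor of the seller is
allowed, since the most expensive demanded bundles are those of highest value.
The \textit{revenue} of the market is $\sum_ip(B_i)$ and its \textit{welfare} is
$\sum_iv_i(B_i)$.

\begin{prop}\label{prop:market}
For every market, the partition of $\R^m$ by the sequence $(D_1,\dots,D_n)$ is
$K$-tame, with $K=(n+1)^{c+1}(m+1)^2$.
\end{prop}
\begin{proof}
The sequence determines every $U_i$ and $v_i$. Each cell is therefore an
intersection of $n$ sets that are alcoved by Lemma~\ref{lem:demand}.

Fix a flat $E=\q+\R^X$ and an order on the bundles. We give each $\p\in E$ a
code in two parts. The first part lists, for each $j\in X$, the buyers who take
$j$. It has at most $(n+1)^{c|X|}$ values.

Let $S_i$ be the first bundle that maximizes $v_i(S)-p(S)$ subject to
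$S\subseteq U_i$ and $S\cap X=B_i\cap X$. Since $B_i$ meets these conditions,
$S_i\in D_i$. The prices of the items in $X$ contribute equally to all the
competing bundles, so $S_i$ is determined by $v_i$, $U_i$, $B_i\cap X$ and $\q$.

For the second part, go through the buyers in order, and for buyer $i$ go
through the neighbors $T\subseteq U_i$ of $S_i$ in order. Maintain an affine
subspace $E'$ that contains $\p$, starting from $E'=E$. Whenever $\ell_{S_i,T}$
vanishes at $\p$ but not on all of $E'$, intersect $E'$ with its zero set, and
record $i$ together with the item removed and the item added (using $0$ for
none). Each record lowers the dimension of $E'$, so there are at most $|X|$
records. The second part thus has at most $(nm(m+1)+1)^{|X|}$ values, and there
are at most $K^{|X|}$ codes.

Suppose that two points of $E$ have the same code. Assume inductively that they
have the same $D_1,\dots,D_{i-1}$, and the same $E'$ when buyer $i$ arrives.
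They then have the same $v_i$, $U_i$ and $S_i$. A neighbor of $S_i$ is tight
exactly when it is recorded or its function vanishes on the current $E'$. So the
two points have the same tight neighbors and update $E'$ in the same way. By
Lemma~\ref{lem:demand} they have the same $D_i$. Hence the code determines the
cell.
\end{proof}

\begin{thrm}\label{thm:prices}
On markets with $n$ gross substitutes buyers and one copy of each of $m$ items,
the revenue and the welfare of anonymous posted prices both have
pseudo-dimension at least $m$ and at most
\[
  O\big(m\log^3m\,\log(mn)\big).
\]
With at most $c$ copies of each item, the upper bound is multiplied by $c$.
\end{thrm}
\begin{proof}
On each cell of Proposition~\ref{prop:market}, revenue is linear and welfare is
constant, so Corollary~\ref{cor:pdim} applies with $r=1$. For the lower bound,
let market $j$ have one additive buyer who values item $j$ at $1$, with all
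other values zero. Take $\p\in\{1/2,2\}^m$. The revenue and the welfare of
market $j$ are at least $1/2$ if $p_j=1/2$, and are $0$ otherwise.
\end{proof}
For single copies, it follows that $\tilde O(mH^2/\varepsilon^2)$ sampled
markets suffice to find prices whose expected revenue is within $\varepsilon$ of
the best, when revenue lies in $[0,H]$. The distribution of markets is
arbitrary.

\subsection{Upper bounds for \Astar{} search}
As in~\cite{SO22}, an instance is a simple directed graph on $[m]$ with weights
$w\ge0$, a start vertex and a goal. The parameter $p_y$ is the heuristic value
of vertex $y$, and it need not be admissible. Initially the start vertex is open
with $g=0$, and all other vertices are unseen with $g=\infty$. Each step selects
the open vertex $y$ with the lexicographically smallest \textit{key}
\[
  (g(y)+p_y,\;y).
\]
The search stops if $y$ is the goal or if no vertex is open. Otherwise it closes
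$y$ and relaxes each edge $(y,z)$: if $g(y)+w(y,z)<g(z)$, then $g(z)$ is lowered
to this value, $y$ becomes the predecessor of $z$, and $z$ becomes open. This is
\Astar{} \textit{with reopening}. The variant \textit{without reopening} skips
the edges that lead to closed vertices.

The run is the sequence of selected vertices. A \textit{performance measure} is
any function of the instance and the run, such as the cost of the returned path
or the number of expansions. Without reopening, \Astar{} is a selection
procedure of length $m$ and budget $1$.

\paragraph{Does reopening change the answer?}
With reopening, a vertex can be selected exponentially often~\cite{Mar77}, so
Proposition~\ref{prop:selection} is of no direct use. For each vertex $o$ we
define an auxiliary procedure $G_o$. Given a set $A\ni o$ and a vertex
$y\notin A$, let $d_A(y)$ be the least weight of a path from $o$ to $y$ whose
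other vertices all lie in $A$. The procedure starts with $A=\{o\}$. As long as
some $y\notin A$ has $d_A(y)<\infty$, it adds to $A$ the one with the smallest
pair $(d_A(y)+p_y,\,y)$. This is a selection procedure of length $m$ and budget
$1$.

\begin{prop}\label{prop:reopen}
If $\p$ and $\p'$ give the same run of $G_o$ for every vertex $o$, then they
give the same run of \Astar{} with reopening.
\end{prop}
\begin{proof}
Suppose not. At the first step where the runs differ, which we call the present,
$\p$ selects $u$ and $\p'$ selects $v\ne u$. Below, $g$ denotes the values at
the present step, which are common to both runs.

\textit{Labels.} Each assignment of a finite value $\gamma$ to a vertex $y$
creates a \textit{label} $(y,\gamma)$, whose key under $\p$ is
$(\gamma+p_y,\,y)$. Except at the start, its parent is the label being expanded.
A label is open from its creation until it is selected or replaced. Let $\alpha$
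and $\beta$ be the open labels of $u$ and $v$. Exchanging the roles of $\p$ and
$\p'$ if necessary, assume that $\alpha$ was created at the same step as $\beta$
or later.

Open labels have no children. So the lowest common ancestor $(o,g_0)$ of
$\alpha$ and $\beta$ is followed by two disjoint nonempty branches
\[
  \alpha_1,\dots,\alpha_a=\alpha\qquad\text{and}\qquad
  \beta_1,\dots,\beta_b=\beta.
\]
The value of a label on a branch is $g_0$ plus the weight of the branch up to
that label. Neither branch visits $o$, since later labels of $o$ have values
below $g_0$. Each $\alpha_i$ with $i<a$ stays open until it is selected, and
that step creates $\alpha_{i+1}$. The same holds for the other branch. Thus,
from the expansion of $(o,g_0)$ to the present, each branch has exactly one open
label.

\textit{Comparing keys.} Suppose that one of the two vectors selects $\alpha_i$
while $\beta$ is open, at the present step or earlier. Under that vector, each
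of $\alpha_1,\dots,\alpha_i,\beta_1,\dots,\beta_{b-1}$ had, when it was
selected, a strictly smaller key than the open label of the other branch. That
label is in the same list or equals $\beta$. So every label in the list has a
strictly smaller key than $\beta$. We draw two conclusions.
\begin{enumerate}
\item[(i)] Under $\p$, every $\alpha_i$ has a strictly smaller key than $\beta$.
\item[(ii)] Under $\p'$, no $\beta_i$ has a larger key than $\beta$.
\end{enumerate}
For (i), use the present step. Statement (ii) is trivial if $b=1$. If $b>1$,
then $\beta$ was created after $\alpha_1$, so $a>1$. The labels $\alpha$ and
$\beta$ then have different parents, and $\beta$ was created strictly earlier.
Thus $\beta$ was open when $\alpha_{a-1}$ was selected. That step belongs to
both runs, and it gives (ii).

\textit{The procedure $G_o$ under $\p'$.} We claim that, as long as $v\notin A$,
every vertex of $A\setminus\{o\}$ is closed at the present step of \Astar{}.
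Whenever this holds, we also have
\begin{equation}\label{eq:relaxed}
  g(y)\le g_0+d_A(y)\qquad\text{for all }y\notin A.
\end{equation}
Indeed, the edges out of $o$ were relaxed with the value $g_0$, the edges out of
a closed vertex were relaxed with its present value, and values never increase.
Following a shortest simple path gives~\eqref{eq:relaxed}.

The claim holds for $A=\{o\}$. Assume that it holds for $A$, and let $z$ be the
first vertex of the $\beta$-branch outside $A$. Then $g_0+d_A(z)$ is at most the
value of its label on the branch. So $G_o$ does not stop, and
by~\eqref{eq:relaxed} and (ii) the vertex $y$ that it selects satisfies
\[
  (g(y)+p'_y,\,y)\le(g_0+d_A(y)+p'_y,\,y)\le(g_0+d_A(z)+p'_z,\,z)
  \le(g(v)+p'_v,\,v).
\]
Under $\p'$, the vertex $v$ has the smallest key among the open vertices. Since
$g(y)<\infty$, either $y=v$ or $y$ is closed. This proves the claim, and shows
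that $G_o$ eventually adds $v$ to some set $A$. For this set we have
$g(v)\le g_0+d_A(v)$, and $u\notin A$ because $u$ is open and $u\ne o$.

\textit{The procedure $G_o$ under $\p$.} By assumption it reaches the same set
$A$ and then selects $v$. Let $z$ be the first vertex of the $\alpha$-branch
outside $A$. By (i),
\[
  (g_0+d_A(z)+p_z,\,z)<(g(v)+p_v,\,v)\le(g_0+d_A(v)+p_v,\,v),
\]
which contradicts the selection of $v$.
\end{proof}

\begin{thrm}\label{thm:astar}
For \Astar{} on $m$ vertices with arbitrary nonnegative weights, with or without
reopening, every performance measure has pseudo-dimension $O(m\log^4m)$.
\end{thrm}
\begin{proof}
Apply Proposition~\ref{prop:selection} and Corollary~\ref{cor:pdim} with
$K=m+1$. Without reopening, use the partition by the run itself, so that $r=1$.
With reopening, use the $r=m$ partitions by the runs of the procedures $G_o$. By
Proposition~\ref{prop:reopen}, the performance is constant on each cell of their
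overlay.
\end{proof}
This matches the $\Omega(m)$ lower bound of~\cite{SO22} up to the logarithmic
factors.

\section{Conclusion}
We bounded the overlay of many alcoved partitions in terms of the way each of
them meets coordinate flats. As a result, posted prices for gross substitutes
buyers and heuristic values for \Astar{} can be learned from a number of samples
that is nearly linear in the number of parameters. We have not determined the
exact power of the logarithm. For selection procedures of polynomial length it
lies between two and four, and it may be smaller in the two applications. We
also do not know whether the factor $c$ in Theorem~\ref{thm:prices} is needed
for markets with large supplies.

\end{document}
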